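# On the Implicit Bias of Normalized SGD Under the Unhinged Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. (2023) solved the layer-peeled dynamics of the unhinged loss in several settings, but kept the class prototypes frozen in their spherical analysis. We ask which geometry is learned when features and prototypes are both normalized and both trained. The loss does not decide this: its minimizers form a manifold, and gradient flow almost never ends at a simplex equiangular tight frame (ETF) when there are at least four classes. We prove that mini-batch noise decides it, through an explicit regularizer consisting of a frame potential and a log-determinant. The outcome depends on a second-order detail of the normalization. Projected SGD, which takes a Euclidean step and then normalizes, converges to exact neural collapse from almost every initialization, with high probability under small, slowly decaying learning rates. Riemannian SGD, which first removes the radial part of the gradient, has the same gradient flow. Yet under the standard unhinged loss, its small-step limit merges all classes into at most three prototypes. For Riemannian SGD we also find the window of the trade-off parameter in which the simplex ETF is stable. This window is nonempty exactly when there are at least eight classes.

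## 1. Introduction

Late in training, the last-layer features of a classifier often collapse onto their class prototypes, and the prototypes form a simplex ETF (Papyan et al., 2020). This phenomenon, neural collapse, is commonly studied in the layer-peeled model, where features are free variables (Fang et al., 2021; Mixon et al., 2022). For normalized cross-entropy losses, the ETF is already dictated by the global minimizers (Yaras et al., 2022; Koromilas et al., 2026).

The unhinged loss (van Rooyen et al., 2015) is linear in the logits. Zhou et al. (2023) used this to obtain closed-form dynamics, and found limits that depend on the initialization and need not be ETFs. They regarded joint training on the sphere as very complicated and fixed the prototypes in that case. This leaves a natural question: *when the prototypes move on the sphere and the gradients come from mini-batches, does training choose a geometry, and which one?*

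Our approach comes from the study of SGD near a manifold of minimizers. Blanc et al. (2020) identified a slow noise-induced drift there. Li et al. (2022), building on Katzenberger (1991), described this drift through the limit map of gradient flow. They obtained explicit regularizers for label noise and isotropic noise, and noted that the drift need not be a gradient in general. We use their limit-map method. Since our updates lie on spheres and contain a second-order term that matters, we prove the required limit theorem directly.

Several other works are related. Gess et al. (2024) approximate Riemannian SGD over $O(1/\eta)$ steps, whereas the selection studied here takes order $1/\eta^2$ steps. Noise-induced rank loss is known in linear networks (Chen et al., 2023; Varre et al., 2024). Zhao et al. (2026) show that the form of weight decay in adaptive optimizers affects neural collapse. In our setting, two algorithms with the *same* gradient flow select opposite geometries.

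| Reference | Setting | Conclusion |
|---|---|---|
| Yaras et al. (2022) | Normalized, cross-entropy | Benign landscape with ETF minimizers |
| Li et al. (2022) | Euclidean SGD | General slow dynamics, explicit for label and isotropic noise |
| Zhou et al. (2023) | Unhinged, sphere, fixed prototypes | Features align with the given prototypes |
| This paper | Unhinged, sphere, trained prototypes, mini-batches | Explicit regularizer and its global outcomes |

*Table 1: Comparison with the closest analyses.*

Our contributions are as follows.

- We prove that gradient flow converges from almost every initialization to a nondegenerate simplex, which is generically not regular (Theorem 2).
- We derive the implicit regularizer of mini-batch sampling in closed form, for every batch size and every ratio of learning rates (Theorem 3).
- We prove that projected SGD converges to exact neural collapse (Theorem 5).
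- We determine when the ETF is stable for Riemannian SGD, and show that the standard unhinged loss leaves at most three distinct prototypes (Theorem 6).

## 2. The Unhinged Loss on the Sphere

There are $C$ classes with $N$ examples each. The prototypes $w_c$ and the features $h_{i,c}$ are unit vectors in $\mathbb R^p$, collected in $x=(W,H)$. We write $\bar w$ and $\bar h$ for their overall means, $\bar h_c$ for a class mean, and $\operatorname{avg}$ for an average over indices. The unhinged loss is

$$L_\gamma(h,y)=-w_y^\top h+\gamma\sum_{j\ne y}w_j^\top h=(1+\gamma)(\kappa\bar w-w_y)^\top h,\qquad \kappa=\frac{\gamma C}{1+\gamma}.$$

Throughout, we assume $p\ge C\ge3$ and $0<\gamma<\frac2{C-2}$, that is, $0<\kappa<2$. This is the range of $\gamma$ in the convergence results of Zhou et al. (2023). The standard choice $\gamma=\frac1{C-1}$ corresponds to $\kappa=1$. We minimize the rescaled objective

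$$\ell(x)=1+\frac{\operatorname{avg}L_\gamma(h_{i,c},c)}{1+\gamma}=\tfrac12\operatorname{avg}\|w_c-h_{i,c}\|^2+\kappa\,\bar w^\top\bar h .$$

**Lemma 1 (Minimizers).** *We have*

$$\ell=\tfrac12\operatorname{avg}\|(w_c-\bar w)-(h_{i,c}-\bar h)\|^2+\tfrac{2-\kappa}4\|\bar w-\bar h\|^2+\tfrac\kappa4\|\bar w+\bar h\|^2. \tag{1}$$

*Hence the set of global minimizers is $\Gamma=\{x: h_{i,c}=w_c\text{ for all }i,c,\ \bar w=0\}$.*

**Remark.** Lemma 1 of Zhou et al. (2023) asserts that the norm-bounded minimizer must be an ETF. That uniqueness claim fails for $C\ge4$: the prototypes $(e_1,-e_1,e_2,-e_2)$ attain the same value. Theorem 5 recovers the ETF as a property of an algorithm.

We identify a point of $\Gamma$ with its matrix $W$, and put

$$n=C-1,\qquad S=\tfrac1CWW^\top,\qquad P_c=I-w_cw_c^\top .$$

Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $G=W^\top W/C$ on $\mathbf 1^\perp$. They sum to one and include all nonzero eigenvalues of $S$. The prototypes form a simplex ETF exactly when every $\sigma_i=1/n$.

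Let $\Gamma^\circ\subset\Gamma$ consist of the non-collinear configurations, and let $\Gamma_*\subset\Gamma^\circ$ consist of those of rank $n$. On $\Gamma^\circ$ the matrix $\operatorname{avg}P_c=I-S$ is invertible. Thus $\Gamma^\circ$ is an analytic manifold with tangent space

$$\mathcal T=\Big\{(\delta_c):\delta_c\perp w_c,\ \sum_c\delta_c=0\Big\}.$$

Let $\Pi$ be the orthogonal projection of $\bigoplus_c w_c^\perp$ onto $\mathcal T$. Its kernel is $\{(P_c\mu)_c:\mu\in\mathbb R^p\}$.

Each step of SGD draws $B\ge1$ examples independently and uniformly. If example $(i,c)$ is drawn $n_{i,c}$ times, the rescaled negative gradients for $w_c$ and $h_{i,c}$ are

$$g_c=\frac1B\sum_{i,j}n_{i,j}\,(C\,\mathbb 1_{j=c}-\kappa)\,h_{i,j},\qquad g_{i,c}=\rho\,\frac{CN\,n_{i,c}}{B}\,(w_c-\kappa\bar w).$$

Here $\rho>0$ is the relative learning rate of the features, and we put $\beta=\rho/(1+\rho)\in(0,1)$. Every unit vector $v$, with its own $g$, is updated by

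$$v\leftarrow\operatorname{Normalize}\Big(v+\eta_k\big[(I-vv^\top)g+\theta\,(v^\top g)\,v\big]\Big),\qquad\theta\in[0,1]. \tag{2}$$

The choice $\theta=1$ is **projected SGD**, $v\leftarrow\operatorname{Normalize}(v+\eta_kg)$. The choice $\theta=0$ is **Riemannian SGD**. It results from differentiating through an $\ell_2$ normalization and renormalizing after each step. We call $(\eta_k)$ a *schedule* if it is positive and non-increasing with $\sum_k\eta_k^2=\infty$.

## 3. Main Theoretical Results

We first treat the gradient flow, then the effect of sampling, and finally the two algorithms. **All proofs are in Appendix A.**

### 3.1 The Full-Batch Case

For every $\theta$, the gradient flow underlying (2) is

$$w_c'=(I-w_cw_c^\top)(\bar h_c-\kappa\bar h),\qquad h_{i,c}'=\rho\,(I-h_{i,c}h_{i,c}^\top)(w_c-\kappa\bar w). \tag{3}$$

Write $\varphi_t$ for this flow and $\Phi=\lim_{t\to\infty}\varphi_t$ for its limit map.

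**Theorem 2 (Convergence of Gradient Flow).** *The set $\Omega=\Phi^{-1}(\Gamma_*)$ is open and has full measure. If $C\ge4$, then $\Phi(x_0)$ is not a simplex ETF for almost every $x_0$.*

Gradient flow therefore achieves within-class collapse and self-duality, but not the ETF geometry.

### 3.2 The Mini-Batch Case

Define

$$f(\sigma)=\sigma\left(\beta\,\frac{1-\kappa+\kappa\sigma}{2-\kappa+\kappa\sigma}-\theta\right)$$

and

$$R(W)=\frac{\theta-\beta}{2}\,\|S\|_F^2-\frac{\beta(2-\kappa)}{\kappa^2}\log\det\Big(I+\frac{\kappa}{2-\kappa}S\Big). \tag{4}$$

The *slow flow* on $\Gamma^\circ$ is

$$\frac{dW}{d\tau}=\Pi\big[P_cf(S)w_c\big]_c=-\frac C2\operatorname{grad}_{\Gamma^\circ}R(W). \tag{5}$$

The two expressions agree because $R=\text{const}-\operatorname{tr}F(S)$ when $\operatorname{tr}S=1$, where $F(\sigma)=\int_0^\sigma f$.

**Theorem 3 (Implicit Regularizer).** *Let $x_0\in\Omega$, and let $W(\tau)$ solve (5) with $W(0)=\Phi(x_0)$. Let $x_k$ be the iterates of (2) under a schedule, and put $\tau_k=\frac{\beta\kappa^2}{B}\sum_{j<k}\eta_j^2$. For all $0<T_0<T$,*

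$$\max_{k:\ T_0\le\tau_k\le T}\|x_k-W(\tau_k)\|\to0$$

*in probability as $\eta_0\to0$, uniformly over schedules.*

**Remark.** The first term of (4) is the frame potential (Benedetto and Fickus, 2003). The second is a negative coding rate (Yu et al., 2020). The second term always favors an even spectrum, while the first changes sign at $\theta=\beta$.

The slow flow can be analyzed through the volume of the simplex of prototypes. On $\Gamma_*$ put

$$\Delta(W)=-\sum_{i=1}^n\log(n\sigma_i)\ge0 .$$

This function vanishes exactly at the simplex ETFs, and its sublevel sets are compact.

**Lemma 4 (Volume Identity).** *A solution of (5) that starts in $\Gamma_*$ exists and stays in $\Gamma_*$ for all time. Moreover,*

$$\frac{d\Delta}{d\tau}=2\sum_{i<j}(\sigma_i-\sigma_j)\big(f(\sigma_i)-f(\sigma_j)\big). \tag{6}$$

The relevant sign is therefore that of

$$f'(\sigma)=\beta-\theta-\frac{\beta(2-\kappa)}{(2-\kappa+\kappa\sigma)^2}. \tag{7}$$

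### 3.3 The Projected Case

We say that *SGD reaches neural collapse from $x_0$* if for every $\delta>0$ there is an $\varepsilon>0$ with the following property. Under every schedule with $\sum_k\eta_k^3\le\varepsilon$, with probability at least $1-\delta$,

$$h_{i,c}-w_c\to0\quad\text{and}\quad w_c^\top w_j\to-\tfrac1{C-1}\ \ (j\ne c)\qquad\text{as }k\to\infty.$$

The schedules $\eta_k=\eta(k+1)^{-a}$ with $\frac13<a\le\frac12$ and small $\eta$ qualify.

**Theorem 5 (Neural Collapse Under Projected SGD).** *Let $\theta=1$. From every point of $\Gamma_*$, the function $\Delta$ decays exponentially along the slow flow. SGD reaches neural collapse from every $x_0\in\Omega$, hence from almost every initialization.*

Beyond the standing assumptions, this places no restriction on $C$, $N$, $B$, $\gamma$ or $\rho$.

### 3.4 The Riemannian Case

**Theorem 6 (Stability Window and Class Merging).** *Let $\theta=0$.*

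*(i) Suppose*

$$\Big(2-\kappa+\frac{\kappa}{C-1}\Big)^2<2-\kappa. \tag{8}$$

*Then the simplex ETFs attract a neighborhood under the slow flow, and SGD reaches neural collapse whenever $\Phi(x_0)$ lies in their basin. If the reverse strict inequality holds, the slow flow leaves a fixed neighborhood of the ETFs from every non-ETF point in it. Condition (8) holds exactly when $C\ge8$ and*

$$2-r_+^2<\kappa<2-r_-^2,\qquad r_\pm=\frac{C-1\pm\sqrt{C^2-10C+17}}{2(C-2)} .$$

*(ii) Suppose $\gamma\le\frac1{C-1}$. For almost every $x_0$, every accumulation point of the slow flow started at $\Phi(x_0)$ has at most three distinct prototypes. If $C$ is even and not divisible by $3$, every such point consists of two antipodal groups of $C/2$ classes.*

**Remark.** The number three is optimal, since for odd $C$ every minimizer has at least three distinct prototypes. By Theorem 3, part (ii) also describes the iterates. For any tolerance and all large $T$, the iterate at slow time $T$ is within that tolerance of such a merged configuration, with probability tending to one as $\eta_0\to0$.

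## 4. Insights

### 4.1 The Radial Gradient Matters

A projected step equals a Riemannian step with learning rate $\eta/(1+\eta\,v^\top g)$. The correction is only $O(\eta^2)$, but it is correlated with the sampling noise. The selection among minimizers also occurs at order $\eta^2$, so the correction can reverse it. For $C=100$ and the standard loss, one algorithm yields a regular simplex, while the other drives the prototypes into two antipodal groups of fifty.

### 4.2 The Role of the Trade-Off Parameter

The set of minimizers is the same for all admissible $\gamma$, but the stability of the ETF is not. For $C=10$, the Riemannian window is approximately $0.153<\gamma<0.236$, which excludes the standard value $1/9$. For $C=100$, the window begins near $0.01031$, about two percent above the standard value $1/99$.

### 4.3 The Role of the Sampler

The proof of Theorem 3 uses only unbiasedness, independence between steps, and the covariance of the class counts in a batch. Sampling each batch without replacement replaces $1/B$ in the clock $\tau_k$ by $\frac{CN-B}{B(CN-1)}$. If every batch is exactly class-balanced, every point of $\Gamma$ is fixed by the update. The selection is thus caused by fluctuations in the class counts.

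## 5. Conclusion

On the sphere, the unhinged loss leaves the geometry of the prototypes undetermined, and mini-batch noise fixes it through the regularizer (4). Projected SGD yields neural collapse, while Riemannian SGD with the standard loss merges the classes. These are small-step results for the layer-peeled model, and we report no experiments on networks. For $\theta=0$ and $\gamma>\frac1{C-1}$, we have determined only the local behavior near the ETF.

## Appendix A. Proofs for Lemmas and Theorems

The letters $K$ and $c_0$ denote positive constants that may change from line to line. We use three standard facts.

**(F1)** Near any point $x^*$, an analytic function $\phi$ satisfies $|\phi-\phi(x^*)|^\vartheta\le K\|\operatorname{grad}\phi\|$ for some $\vartheta<1$. A gradient trajectory that stays in a compact set has finite length and converges (Łojasiewicz, 1984).

**(F2)** For a smooth gradient flow, the initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set. This follows from the center-stable manifold theorem (see Lee et al., 2019).

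**(F3)** Consider a manifold of minimizers of a smooth function whose Hessian is positive definite in the transverse directions. Its basin under gradient flow is open, and the limit map is smooth on the basin (Fenichel, 1979; Falconer, 1983).

### A.1 Proof of Lemma 1

Split $\operatorname{avg}\|w_c-h_{i,c}\|^2$ into its centered part and $\|\bar w-\bar h\|^2$. Then use $4\bar w^\top\bar h=\|\bar w+\bar h\|^2-\|\bar w-\bar h\|^2$. All coefficients in (1) are positive, and the three terms vanish together exactly on $\Gamma$. ∎

The Hessian of $\ell$ on $\Gamma^\circ$ is twice the quadratic form (1), restricted to vectors tangent to the spheres. Its kernel is the tangent space of $\Gamma^\circ$, so (F3) applies. On the basin of $\Gamma^\circ$, the map $\Phi$ is a submersion, because $\Phi\circ\varphi_t=\Phi$ and $\Phi$ is the identity on $\Gamma^\circ$. In particular, $\Phi$ pulls null sets of $\Gamma^\circ$ back to null sets.

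### A.2 Proof of Theorem 2

View $x$ as a $p\times(C+CN)$ matrix $X$. Equip its rows $\xi=(a_c,b_{i,c})$ with the inner product given by $\langle\xi,\xi\rangle=\operatorname{avg}a_c^2+\rho^{-1}\operatorname{avg}b_{i,c}^2$. Then (3) is the gradient flow of $\ell$, and every row satisfies

$$\xi'=-(\mathcal L+E(x))\,\xi .$$

Here $\mathcal L$ is the constant self-adjoint operator with $\langle\xi,\mathcal L\xi\rangle=\operatorname{avg}(a_c-b_{i,c})^2+2\kappa\bar a\bar b$. The operator $E$ is diagonal, with entries $\lambda_c-1$ and $\rho(\lambda_{i,c}-1)$, where

$$\lambda_c=w_c^\top(\bar h_c-\kappa\bar h),\qquad\lambda_{i,c}=h_{i,c}^\top(w_c-\kappa\bar w).$$

By (1), $\mathcal L\succeq0$, its kernel $\{b_{i,c}=a_c,\ \bar a=0\}$ has dimension $n$, and $\|E\|\le K\sqrt\ell$. By (F1), every trajectory converges.

**Step 1: non-minimal critical points are strict saddles.** We use the certificate argument for low-rank semidefinite programs (Boumal et al., 2016). At a critical point, the rows of $X$ lie in $\ker(\mathcal L+E)$. The Hessian is the form $\mathcal L+E$, summed over the rows of a tangent vector.

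If $\mathcal L+E\succeq0$, the point is a global minimizer. Indeed, with $E$ frozen, $\sum_{\rm rows}\langle\xi,E\xi\rangle$ is constant on the product of spheres, and $2\ell=\sum_{\rm rows}\langle\xi,\mathcal L\xi\rangle$.

Now suppose the Hessian is positive semidefinite. Since $p\ge3$, some unit vector is orthogonal to both $w_c$ and $h_{i,c}$. Moving these two columns in that direction shows that the corresponding $2\times2$ block of $\mathcal L+E$ is positive semidefinite. Its off-diagonal entry is nonzero because $\kappa\ne C$, so $\lambda_{i,c}>0$. Hence $h_{i,c}=(w_c-\kappa\bar w)/\lambda_{i,c}$ lies in the span of the prototypes. There are two cases.

- If $\operatorname{rank}W<p$, choose a unit vector $e$ orthogonal to all columns. The tangent vectors $e\xi^\top$ give $\mathcal L+E\succeq0$.
- Otherwise $\operatorname{rank}W=C$, so $\ker(\mathcal L+E)$ has dimension at least $C$. The form is positive definite on the feature coordinates, which have codimension $C$. Again $\mathcal L+E\succeq0$.

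By (F2), almost every trajectory converges to $\Gamma$.

**Step 2: collinear limits are exceptional.** Let the subscripts $0$ and $1$ refer to $\ker\mathcal L$ and its orthogonal complement. We decouple these components on the forward-invariant set $\mathcal U=\{\ell\le r\}$, for small $r$.

For unit vectors $v,\tilde v$ and scalars $s,\tilde s$,

$$(v-\tilde v)^\top(sv-\tilde s\tilde v)=\tfrac12(s+\tilde s)\|v-\tilde v\|^2 .$$

Together with $\mathcal L\succeq0$, this shows that $\varphi_t$ is $e^{K\sqrt r\,t}$-Lipschitz on $\mathcal U$. Consider the equation

$$Y(x)=-\int_0^\infty\big(E_{01}+YE_{11}-E_{00}Y-YE_{10}Y\big)(\varphi_tx)\;e^{-t\mathcal L_{11}}\,dt .$$

Since $\mathcal L_{11}\succ0$, for suitable $K_1,K_2$ and small $r$ the right side preserves the class of $K_2$-Lipschitz functions with $\|Y\|\le K_1\sqrt\ell$. It is also a contraction in the supremum norm. Let $Y$ be its fixed point.

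Along trajectories, $Y'=Y\mathcal L_{11}+E_{01}+YE_{11}-E_{00}Y-YE_{10}Y$. Hence $\zeta=\xi_0+Y\xi_1$ satisfies

$$\zeta'=-(E_{00}+YE_{10})\,\zeta .$$

Let $Z(x)$ be the $p\times n$ matrix with rows $\zeta$. We have $\operatorname{avg}\lambda_c=\operatorname{avg}\lambda_{i,c}=1-\ell$, so symmetry between the classes gives $\operatorname{tr}E_{00}=-2\beta n\ell$. Therefore $|\operatorname{tr}(E_{00}+YE_{10})|\le K\ell$.

Along a trajectory converging to $\Gamma$, (F1) eventually gives $\ell\le K\|\operatorname{grad}\ell\|$, so $\int\ell\,dt<\infty$. By Liouville's formula, if $\det(Z^\top Z)$ is positive at some time, its limit is positive. On $\Gamma$ we have $\operatorname{rank}Z=\operatorname{rank}W$. Thus a trajectory with a collinear limit satisfies $\operatorname{rank}Z<n$ at all large times.

It remains to show that $\{\operatorname{rank}Z<n\}$ is null near a collinear minimizer with axis $e$. Projecting all columns onto $e^\perp$ gives a chart $(X_0^\perp,X_1^\perp)$. In this chart, the projection of $Z$ is

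$$Z^\perp=X_0^\perp+X_1^\perp Y^\top .$$

Both factors in the last term are Lipschitz and vanish at the minimizer. That term therefore has a small Lipschitz constant nearby, and $(X_0^\perp,X_1^\perp)\mapsto(Z^\perp,X_1^\perp)$ is bi-Lipschitz. Since $p-1\ge n$, the $(p-1)\times n$ matrices of rank below $n$ form a null set. Taking preimages under $\varphi_k$, $k\in\mathbb N$, shows that almost no trajectory has a collinear limit.

**Step 3: the generic limit.** Suppose $W\in\Gamma^\circ$ has rank below $n$. Choose $e$ orthogonal to its columns, and choose $a\in\mathbf 1^\perp$ outside its row space. Moving along a curve in $\Gamma^\circ$ with velocity $ea^\top$ increases the rank. Iterating shows that $\Gamma_*$ is dense in $\Gamma^\circ$. Its complement is the zero set of an analytic function and is therefore null.

The admissible Gram matrices near that of the ETF fill an open subset of an affine space of dimension $C(C-3)/2$. For $C\ge4$, the ETFs are thus a nowhere dense analytic subset of $\Gamma^\circ$, and so a null set. Pulling both null sets back by $\Phi$ completes the proof. ∎

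### A.3 Proof of Lemma 4

Write (5) as

$$w_c'=f(S)w_c+\mu-d_cw_c,\qquad d_c=w_c^\top\big(f(S)w_c+\mu\big), \tag{9}$$

where $\mu$ keeps $\bar w=0$. Let $D=\operatorname{diag}(d_c)$ and $J=I-\mathbf 1\mathbf 1^\top/C$. Since $W=WJ$ and $W'=W'J$, we obtain $W'=W\big(f(G)-JDJ\big)$.

Because $\bar w=0$, we have $\sum_cd_c=C\sum_i\sigma_if(\sigma_i)$. Hence $\operatorname{tr}(JDJ)=n\sum_i\sigma_if(\sigma_i)$. Liouville's formula on $\mathbf 1^\perp$ gives

$$\Delta'=2\Big(n\sum_i\sigma_if(\sigma_i)-\sum_if(\sigma_i)\Big).$$

This equals (6), since $\sum_i\sigma_i=1$. The derivative is bounded and the sublevel sets of $\Delta$ are compact, so the solution is global. ∎

### A.4 Proof of Theorem 3

Fix a point of $\Gamma^\circ$ with prototypes $z_c$. In Steps 1 to 3, the objects $P_c$, $S$ and $\Pi$ refer to this point.

**Step 1: the differential of $\Phi$.** The linearization of (3) is

$$a_c'=\bar b_c-a_c-\kappa P_c\bar b,\qquad b_{i,c}'=\rho\,(a_c-b_{i,c}-\kappa P_c\bar a). \tag{10}$$

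Since $(1-\beta)\rho=\beta$, this system conserves $\Pi[\beta a_c+(1-\beta)\bar b_c]$. Its solutions converge to vectors tangent to $\Gamma^\circ$. Therefore

$$D\Phi(a,b)=\Pi[\beta a_c+(1-\beta)\bar b_c].$$

**Step 2: one stochastic step.** Put $\omega_c=\frac CB\sum_in_{i,c}-1$. Then $\mathbb E\omega_c=0$ and $\mathbb E\,\omega_c\omega_j=(C\,\mathbb 1_{c=j}-1)/B$. At our point the features do not move, and

$$g_c=(1+\omega_c)z_c+\xi,\qquad\xi=-\kappa\operatorname{avg}_j\omega_jz_j .$$

The vector $\xi$ satisfies

$$\mathbb E\xi=0,\qquad\mathbb E\,\xi\xi^\top=\frac{\kappa^2}BS,\qquad\mathbb E\,\omega_c\xi=-\frac\kappa Bz_c .$$

Expanding (2), the new prototype satisfies

$$P_cw_c^+=\eta P_c\xi+\eta^2\hat a_c(0)+O(\eta^3),\qquad\hat a_c(0)=-\theta\,(z_c^\top g_c)P_c\xi .$$

Consequently,

$$\mathbb E\,\hat a_c(0)=-\frac{\theta\kappa^2}{B}P_cSz_c. \tag{11}$$

**Step 3: relaxation back to $\Gamma^\circ$.** Run (3) from the new point $x^+$. The features of class $c$ remain equal to a single vector $h_c$. At each fixed time $t$, expand

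$$P_cw_c=\eta a_c+\eta^2\hat a_c+O(\eta^3),\qquad P_ch_c=\eta b_c+\eta^2\hat b_c+O(\eta^3).$$

Put $M=I-\kappa(I-S)$, whose eigenvalues lie in $(-1,1)$. The solution of (10) is $a_c=P_cu$ and $b_c=P_cv$, where

$$u'=-u+Mv,\qquad v'=\rho(Mu-v),\qquad u(0)=\xi,\quad v(0)=0 .$$

Both $u$ and $v$ decay exponentially.

We have $w_c^\top h_c=1+O(\eta^2)$ and $\bar h=\eta\bar b+O(\eta^2)$. So the terms of order $\eta^2$ in (3) give

$$\hat a_c'=\hat b_c-\hat a_c+\kappa(z_c^\top\bar b)a_c+P_c\mu_1,\qquad\hat b_c'=\rho\big(\hat a_c-\hat b_c+\kappa(z_c^\top\bar a)b_c+P_c\mu_2\big),$$

where $\mu_1$ and $\mu_2$ do not depend on $c$. Using $\kappa\bar a=(I-M)u$ and $\kappa\bar b=(I-M)v$, we find

$$\frac d{dt}\Pi\big[\beta\hat a_c+(1-\beta)\hat b_c\big]=\beta\,\Pi\big[P_c(uv^\top+vu^\top)(I-M)z_c\big]. \tag{12}$$

For an eigenvalue $m$ of $M$, solve the scalar version of the $(u,v)$ system with $u(0)=1$ and $v(0)=0$. Let $I_{uu},I_{uv},I_{vv}$ be the integrals of $u^2,uv,v^2$ over $[0,\infty)$. Integrating the derivatives of these three products gives

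$$I_{uu}=\tfrac12+mI_{uv},\qquad I_{vv}=mI_{uv},\qquad(1+\rho)I_{uv}=mI_{vv}+\rho mI_{uu}.$$

Hence $2I_{uv}=\beta m/(1-m^2)$. Since $S$ commutes with $M$,

$$\mathbb E\int_0^\infty(uv^\top+vu^\top)\,dt=\frac{\beta\kappa^2}B\,M(I-M^2)^{-1}S. \tag{13}$$

The Taylor coefficients in $\eta$ of $\Phi(\varphi_tx^+)=\Phi(x^+)$ do not depend on $t$. Let $t\to\infty$, so that $(a,b)\to0$. The first-order coefficient is then seen to vanish, and the second-order coefficient equals $\lim_t\Pi[\beta\hat a_c+(1-\beta)\hat b_c]$. By (11)–(13), its expectation is

$$V(z)=\frac{\beta\kappa^2}B\,\Pi\Big[P_c\big(\beta M(I+M)^{-1}-\theta I\big)Sz_c\Big]=\frac{\beta\kappa^2}B\,\Pi[P_cf(S)z_c].$$

**Step 4: one-step estimates near $\Gamma^\circ$.** Work in a small compact neighborhood of a compact subset of $\Gamma^\circ$, and write $y=\Phi(x)$. There the quantities $\ell$, $\|\operatorname{grad}\ell\|^2$ and $\|x-y\|^2$ are comparable. For each of the finitely many batches, the update is smooth in $(\eta,x)$ for small $\eta$.

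The first-order coefficient of $y^+-y$ has mean zero, because $\Phi$ is invariant under (3). By Step 3 it vanishes on $\Gamma^\circ$, where the second-order coefficient has mean $V$. Thus

$$\|\mathbb E[y^+-y]-\eta^2V(y)\|\le K(\eta^2\sqrt\ell+\eta^3),\qquad\mathbb E\|y^+-y\|^2\le K(\eta^2\ell+\eta^4). \tag{14}$$

Taylor expansion of $\ell$ gives

$$\mathbb E\ell^+\le(1-c_0\eta)\ell+K\eta^2,\qquad\mathbb E(\ell^+)^2\le(1-c_0\eta)\ell^2+K\eta^3. \tag{15}$$

For the second inequality, we used $|\ell^+-\ell|\le K(\eta\sqrt\ell+\eta^2)$ and absorbed a term $K\eta^2\ell$ by Young's inequality.

**Step 5: tracking the slow flow.** Take such a neighborhood $\mathcal N$ of the curve $W([0,T+1])$. Fix a large $t_1$, and let $k_1$ be the first index with $\sum_{j<k_1}\eta_j\ge t_1$.

Until $k_1$, the iteration is an Euler scheme for (3) plus a martingale of variance $O(\eta_0t_1)$. The inequalities of Doob and Gronwall give $x_{k_1}\to\varphi_{t_1}(x_0)$ in probability. Hence $y_{k_1}\to W(0)$, and also $\tau_{k_1}\to0$.

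From $k_1$ on, stop when $x_k$ leaves $\mathcal N$ or $\tau_k>T$. Before stopping, $\sum\eta_k^2\le K$ and $\sum\eta_k^3\le K\eta_0$. Multiply the first inequality of (15) by $\eta_k$, use $\eta_{k+1}\le\eta_k$, and sum. This gives

$$\mathbb E\sum\eta_k^2\ell(x_k)\le K\eta_0 .$$

By (14), the martingale part of $y_k$ has variance $O(\eta_0)$. By Cauchy–Schwarz, the accumulated drift error is $O(\sqrt{\eta_0})$ in $L^1$. Doob and Gronwall again give $\max_k\|y_k-W(\tau_k)\|\to0$ in probability, up to the stopping time.

The second inequality of (15) and the maximal inequality for supermartingales yield, for every $\varepsilon>0$,

$$\limsup_{\eta_0\to0}\ \mathbb P\Big(\max_k\ell(x_k)\ge\varepsilon\Big)\le\frac{\ell(\varphi_{t_1}x_0)^2}{\varepsilon^2}.$$

The right side tends to zero as $t_1\to\infty$. Since $\|x_k-y_k\|\le K\sqrt{\ell(x_k)}$, leaving $\mathcal N$ has vanishing probability, and the theorem follows. ∎

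### A.5 Proof of Theorem 5

We first pass from the slow flow to the infinite sequence of iterates.

**Lemma 7.** *Suppose $f'(1/n)<0$ and $x_0\in\Omega$. If $\Delta\to0$ along the slow flow from $\Phi(x_0)$, then SGD reaches neural collapse from $x_0$.*

*Proof.* Near the compact set of ETFs, $\Delta$ is comparable to $\sum_i(\sigma_i-1/n)^2$. So (6) gives $D\Delta\,[V]\le-c_0\Delta$ there.

Extend $\Delta$ off $\Gamma$ by the formula $\sum_i(n\sigma_i-1-\log n\sigma_i)$, where the $\sigma_i$ are the eigenvalues of $JGJ$ on $\mathbf 1^\perp$. The extension is smooth and nonnegative near the ETFs, so $\|\nabla\Delta\|\le K\sqrt\Delta$. For $\psi=\Delta\circ\Phi$, the estimates (14) and Young's inequality give

$$\mathbb E\psi^+\le(1-c_0\eta^2)\psi+K\eta^2\ell+K\eta^3 .$$

Put $U_k=\psi(x_k)+K_1\eta_k\ell(x_k)+\ell(x_k)^2$ with $K_1$ large. By (15) and the monotonicity of the schedule,

$$\mathbb E_kU_{k+1}\le U_k-c_0\eta_k^2\psi(x_k)-c_0\eta_k\ell(x_k)^2+K\eta_k^3. \tag{16}$$

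This holds in a fixed neighborhood $\{\psi<r,\ \ell<r\}$ of the ETFs, with $r<1$.

Note that $\eta_0\le\varepsilon^{1/3}$. By Theorem 3, for small $\varepsilon$ there is a deterministic index at which, with probability at least $1-\delta/2$, the iterate lies in this neighborhood and $U_k\le\delta r^2/4$. From that index on, $U_k+K\sum_{j\ge k}\eta_j^3$, stopped on exit, is a nonnegative supermartingale. An exit forces $U_k\ge r^2$. Its probability is therefore at most $\delta/4+K\varepsilon/r^2\le\delta/2$.

If there is no exit, (16) shows that almost surely $U_k$ converges and $\sum_k\eta_k^2(\psi+\ell^2)(x_k)<\infty$. Since $\sum_k\eta_k^2=\infty$ and $\eta_k\to0$, the limit of $U_k$ is zero. Hence $\ell\to0$ and $\psi\to0$, which is the claimed convergence. ∎

For $\theta=1$, formula (7) gives $f'\le-(1-\beta)$ on $[0,1]$. By (6),

$$\Delta'\le-2(1-\beta)\,n\sum_i(\sigma_i-1/n)^2 .$$

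The trajectory therefore stays in a compact sublevel set of $\Delta$. On that set, $\Delta\le K\sum_i(\sigma_i-1/n)^2$, so $\Delta$ decays exponentially. Lemma 7 and Theorem 2 finish the proof. ∎

### A.6 Proof of Theorem 6

**Part (i).** By (7), condition (8) says that $f'(1/n)<0$. Near the ETFs, (6) gives $\Delta'\le-c_0\Delta$ in this case, and $\Delta'\ge c_0\Delta$ if $f'(1/n)>0$. Together with Lemma 7, this proves the dynamical claims.

With $r=\sqrt{2-\kappa}$, condition (8) becomes

$$(C-2)r^2-(C-1)r+2<0 .$$

The roots are $r_\pm$. For integers $C\ge3$, the discriminant $C^2-10C+17$ is positive exactly when $C\ge8$, and both roots then lie in $(0,1)$.

**Part (ii).** Now $\kappa\le1$, so (7) gives $f'>0$ on $(0,1]$. Thus $F$ is strictly convex, and $\operatorname{tr}F(S)\le F(1)$ with equality exactly at collinear configurations. The slow flow increases $\operatorname{tr}F(S)$.

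If a trajectory has one collinear accumulation point, then all its accumulation points are collinear. Each consists of two antipodal groups of $C/2$ classes, as required.

Otherwise, the trajectory converges in $\Gamma^\circ$ by (F1). By (F2) and the submersion property of $\Phi$, for almost every $x_0$ the Hessian of $\operatorname{tr}F(S)$ at the limit is negative semidefinite. It remains to classify such points.

Let $A=f(S)$, with eigenvalues $a_1\ge a_2\ge\cdots$ and an orthonormal eigenbasis $e_1,e_2,\dots$ shared with $S$. By (9), criticality means

$$(d_c-A)w_c=\mu\qquad\text{for all }c. \tag{17}$$

For $\delta\in\mathcal T$, let $\dot S$ be the induced first variation of $S$. In the eigenbasis, the Hessian is

$$\frac2C\,Q(\delta)+\sum_{i,j}f^{[1]}(\sigma_i,\sigma_j)\,\dot S_{ij}^2,\qquad Q(\delta)=\sum_c\delta_c^\top(A-d_c)\delta_c .$$

Here $f^{[1]}$ is the divided difference of $f$, and the sum runs over all eigenvalues of $S$. The coefficients $f^{[1]}$ are positive unless $\sigma_i=\sigma_j=0$, in which case $\dot S_{ij}=0$. Therefore

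$$Q(\delta)\le0,\qquad\text{and}\qquad Q(\delta)<0\ \text{ whenever }\dot S\ne0. \tag{18}$$

**Step 1: pairs of prototypes.** Suppose $w_c\ne w_j$. Put $u=w_c-w_j$ and $d=(d_c+d_j)/2$. By (17),

$$(A-d)u=\tfrac12(d_c-d_j)(w_c+w_j).$$

For nonzero $v\perp w_c,w_j$, the variation $\delta_c=-\delta_j=v$ has $\dot S=(vu^\top+uv^\top)/C\ne0$. So (18) gives $v^\top(A-d)v<0$. Moreover, $u^\top(A-d)u=v^\top(A-d)u=0$.

Thus $A-d$ is negative definite on a subspace of codimension at most two, and negative semidefinite on one of codimension at most one. By the min–max principle,

$$d_c+d_j\ge2a_2,\qquad d_c+d_j>2a_3. \tag{19}$$

**Step 2: the rank is two.** Multiplying (17) by $w_c^\top$ and summing gives $\sum_cd_cw_cw_c^\top=C\,AS$.

Suppose the rank is at least three. Then $\sum_c(d_c-a_3)(e_3^\top w_c)^2=0$, so some class $j$ has $d_j\le a_3$. By (19), every $w_c\ne w_j$ has $d_c>a_2$. Choose a nonzero $e\in\operatorname{span}(e_2,e_3)$ orthogonal to $w_j$. Then

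$$\sum_c(d_c-a_2)(e^\top w_c)^2=C\,e^\top(A-a_2)Se\le0 .$$

This forces $e^\top w_c=0$ for every $c$, contradicting $e^\top Se>0$.

**Step 3: there are exactly three distinct prototypes.** Identify the plane of the prototypes with $\mathbb C$, and write $w_c=z_c=e^{i\phi_c}$. By (17), each $\phi_c$ is a critical point of

$$q(\phi)=w^\top Aw+2\mu^\top w,\qquad w=e^{i\phi},$$

a trigonometric polynomial of degree at most two. For variations $\delta_c=is_cz_c$ with real $s_c$, we have $Q=\frac12\sum_cq''(\phi_c)s_c^2$. Also, $\dot S\ne0$ exactly when $\sum_cs_cz_c^2\ne0$.

Suppose that $z_1,\dots,z_4$ are distinct, and put $\pi(z)=\prod_{c\le4}(z-z_c)$. Then $q'(\phi)=\alpha z^{-2}\pi(z)$ at $z=e^{i\phi}$, for a constant $\alpha$ that may be zero. Hence $q''(\phi_c)=i\alpha\pi'(z_c)/z_c$.

By Lagrange interpolation, the numbers $s_c=z_c/\pi'(z_c)$ satisfy

$$\sum_{c\le4}s_cz_c^{-1}=\sum_{c\le4}s_c=\sum_{c\le4}s_cz_c=0,\qquad\sum_{c\le4}s_cz_c^2\ne0 .$$

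The first three equations have a one-dimensional solution space that is closed under conjugation. We may therefore rescale $s$ to be real.

The resulting variation lies in $\mathcal T$ and has $\dot S\ne0$. But $q''(\phi_c)s_c$ does not depend on $c$, so $Q$ is a multiple of $\sum_cs_c=0$. This contradicts (18). There are thus at most three distinct prototypes, and exactly three because the limit is not collinear.

**Step 4: the multiplicities.** Let $z_1,z_2,z_3$ be the three points, with multiplicities $m_1,m_2,m_3$.

Suppose $a_1>a_2$. Then $q'$ has degree exactly two and has four zeros on the circle, counted with multiplicity. The signs of $q''$ alternate at the simple zeros, so $q''>0$ at one of our three points, say $z_3$. If $m_3\ge2$, moving two of its classes in opposite directions gives $Q>0$, contradicting (18). So $m_3=1$. The strict triangle inequality applied to $m_1z_1+m_2z_2+z_3=0$ now gives $m_1=m_2$. Hence $C$ is odd.

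Suppose instead $a_1=a_2$. Then $S$ is isotropic on the plane, so $\sum_jm_jz_j^k=0$ for $k=\pm1,\pm2$. Let $\pi$ now be the monic cubic with roots $z_1,z_2,z_3$. The identities $\sum_jm_jz_j^{-k}\pi(z_j)=0$ for $k=1,2$ show that its linear and quadratic coefficients vanish. The points therefore form an equilateral triangle, their multiplicities are equal, and $3$ divides $C$.

If $C$ is even and not divisible by $3$, both cases are impossible. Only collinear accumulation points remain. ∎
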